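\documentclass[11pt]{amsart}
\usepackage{amsfonts,amssymb,amsmath}

\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{lemma}{\bf Lemma}[section]
\newtheorem{corollary}{\bf Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{\bf Example}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}

\title[Enforceable Rate Functions in Zero-sum Games]
{Enforceable Large Deviation Rates in Zero-sum Stochastic Games for Continuous Time Markov Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine which large deviation upper bounds, convex or not, the minimizer can impose on the time average of a vector cost $r$ in a zero-sum game for an irreducible continuous time Markov chain. Rates and costs are bounded. The players observe the state and, at integer times, the accumulated cost. Let $\Lambda(p)$ be the principal eigenvalue of the ergodic risk-sensitive game with cost $p\cdot r$. On a finite state space, a lower semicontinuous rate function can be enforced if and only if it lies below a viscosity solution of the inequality $\phi\le x\cdot D\phi-\Lambda(D\phi)$. Otherwise a single strategy of the maximizer refutes it. We also obtain the value and a saddle point when the exponent in the risk-sensitive criterion is given by an arbitrary continuous function of the average cost. On a countable state space both results hold, under a Lyapunov condition, for Lipschitz functions whose slopes satisfy a small cost condition. The constant in that condition cannot be increased.
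\end{abstract}

\maketitle

\noindent
{\it Key words:} Risk-sensitive cost, large deviations, approachability, HJI equation, value, saddle point equilibrium.

\vspace{3mm}
\noindent
{\it 2020 Mathematics Subject Classification.} Primary 91A15, Secondary 93E20, 60F10, 49L25.

\section{Introduction}
Our starting point is the work of Ghosh, Kumar and Pal \cite{GKP}, who solve the ergodic risk-sensitive zero-sum game for a countable continuous time Markov chain, for one risk parameter $\theta$ at a time. Their motivation is an investor who guards against large long-run losses in a hostile market. One exponential moment gives only one linear bound on the rate at which the probabilities of such losses decay. We ask for the full answer: for which functions $I$ does the minimizer have a strategy such that, informally,
\[
P(\text{average cost up to time } T\approx x)\ \le\ e^{-TI(x)+o(T)}
\]
at all levels $x$, for all large $T$, and whatever the opponent does?

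We show that the answer depends only on the function $\Lambda$ that gives the values of the risk-sensitive games. This function is in general not convex, and the answer is not its Legendre transform. Instead, $I$ can be enforced exactly when it lies below a solution of the Clairaut inequality
\[
\phi(x)\le x\cdot D\phi(x)-\Lambda(D\phi(x))
\]
(Theorem \ref{th:rate}). The minimizer uses the stationary strategies of the risk-sensitive games, with the risk parameter chosen in feedback as the slope of $\phi$ near the current average cost. The same inequality gives the value and a saddle point for criteria with a nonlinear exponent (Theorem \ref{th:value}). We assume bounded rates, bounded vector costs and irreducibility, and the players learn the accumulated cost at integer times. Nothing more is needed on a finite state space. On a countable one we assume the Lyapunov condition of \cite{GKP} and a small cost condition on the slopes.

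Nonconvex solutions are needed even for a scalar cost, two states and one controller (Example \ref{ex:nonconvex}). Markov strategies need not be optimal, and the value need not be the limit of the finite horizon values (Examples \ref{ex:sqrt} and \ref{ex:horizon}).

For a single exponential criterion, unbounded rates and costs are treated in \cite{BP,GGPP}; see also the survey \cite{BB}. We claim nothing new for that case. Risk-sensitive constraints in finite control models are studied in \cite{Bor} within mixtures of stationary policies. Duality between risk-sensitive control and the probability of crossing one threshold is known in portfolio models \cite{Pham,Nagai}, and Hamilton--Jacobi equations arise in large deviation control of queues \cite{ADS}.

The closest precedent for our theorems is Blackwell's approachability theorem \cite{Bla}, with its converse by Hou \cite{Hou} and Spinat \cite{Spi}; see \cite{SQS} for the link with differential games. These results correspond to games with one state and to functions $I$ with values in $\{0,\infty\}$. Their extensions to stochastic games \cite{SS,Mil,KBJ} concern convergence of the average to a set, and not the rates of its deviations. We borrow the projection step from \cite{Bla}, switching at return times from \cite{SS}, and growing blocks from \cite{Mil}. Our converse uses a deterministic game of the type in \cite{KS} and the relaxed limits of \cite{BS}.

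Section 2 sets up the model and the criteria. Section 3 proves the estimates we need for the ergodic risk-sensitive games. The main theorems are in Section 4. Section 5 contains explicit formulas and examples, and Section 6 some closing comments.

\section{Problem Description}
The state space $S=\{1,2,\dots\}$ is finite or countably infinite. Player $k=1,2$ has a compact metric action space $U_k$, and $V_k=\mathcal P(U_k)$ carries the weak topology. Put $U=U_1\times U_2$ and $V=V_1\times V_2$. We are given rates $\bar\pi_{ij}:U\to\R$ and a running cost $\bar r:S\times U\to\R^d$. For $v=(v_1,v_2)\in V$, their integrals with respect to $v_1\otimes v_2$ are denoted by $\pi_{ij}(v)$ and $r(i,v)$.

A \emph{control} of player $k$ is a predictable $V_k$-valued process on the canonical space of $S$-valued step functions $Y(\cdot)$, with its natural filtration $(\cF_t)$. Under the assumptions below, a pair of controls $v(\cdot)$ and an initial state $i$ determine a unique law under which $Y$ jumps to $j$ with intensity $\pi_{Y(t-)j}(v(t))$; see \cite{Jac}. Conditionally on the past at a finite stopping time, the shifted process is again governed by a pair of controls. Set
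\[
X(t)=\int_0^t r(Y(s),v(s))\,ds,\qquad \bar X(t)=X(t)/t .
\]

A \emph{strategy} of player $k$ prescribes $v_k(t)$, for $t\in(n,n+1]$, as a predictable function of the path of $Y$ that may also depend, jointly measurably, on $X(1),\dots,X(n)$. By induction on $n$, a pair of strategies generates a pair of controls. The set of strategies is $\mathcal A_k$. It contains the Markov strategies $\mathcal M_k$, of the form $v_k(t,Y(t-))$, and the stationary strategies $\mathcal S_k$, of the form $v_k(Y(t-))$. If $\bar r$ depends only on the state, observing $X$ adds no information.

The following assumptions are in force throughout.
\begin{itemize}
\item Each $\bar\pi_{ij}$ is continuous, $\bar\pi_{ij}\ge0$ for $j\ne i$, $\sum_j\bar\pi_{ij}=0$, and $-\bar\pi_{ii}\le M<\infty$ for all $i$.
\item The cost $\bar r$ is bounded and continuous.
\item The chain is irreducible under every pair in $\mathcal S_1\times\mathcal S_2$.
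\end{itemize}

We use the following notation.
\begin{itemize}
\item $\cR$ is the closed convex hull of the range of $\bar r$, and $R=\max_{x\in\cR}|x|$. Thus $X(t+s)-X(t)\in s\cR$.
\item $\Pi_v\psi(i)=\sum_j\pi_{ij}(v)\psi(j)$ and $\cL^p_v\psi(i)=\Pi_v\psi(i)+p\cdot r(i,v)\psi(i)$ for $p\in\R^d$.
\item For compact convex $K\subset\R^d$, $\sigma_K(z)=\max_{p\in K}p\cdot z$ and $|K|=\max_{p\in K}|p|$.
\item A function $f:\cR\to\R$ \emph{has slopes in $K$} if $f(x)-f(y)\le\sigma_K(x-y)$ for all $x,y\in\cR$.
\item $C$ is a constant that may change from line to line. It does not depend on time, on the initial state, or on the opponent's control.
\end{itemize}

Dynkin's formula, with localization at exit times from finite sets, gives the following. If $\psi\ge0$ and $\cL^p_{v(t)}\psi\le\lambda\psi$ along the path, then $e^{p\cdot X(t)-\lambda t}\psi(Y(t))$ is a supermartingale. If $\psi$ is bounded and the inequality is reversed, it is a submartingale.

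\subsection{Ergodic Cost Criterion}
For continuous $f:\cR\to\R$, player 1 minimizes and player 2 maximizes
\begin{equation}\label{Jf}
J_f^{v_1,v_2}(i)=\limsup_{T\to\infty}\frac1T\ln E_i^{v_1,v_2}\Big[e^{Tf(\bar X(T))}\Big].
\end{equation}
A pair $(v_1^*,v_2^*)$ is a saddle point, and $\rho$ is the value, if $J_f^{v_1^*,v_2}(i)\le\rho\le J_f^{v_1,v_2^*}(i)$ for all $i$ and all $(v_1,v_2)\in\mathcal A_1\times\mathcal A_2$. For $f(x)=p\cdot x$ we write $J_p$. When $d=1$ and $\theta>0$, $J_\theta/\theta$ is the ergodic cost of \cite{GKP}.

\subsection{Large Deviation Criterion}
Let $I:\cR\to(-\infty,\infty]$ be lower semicontinuous (lsc). A strategy $v_1\in\mathcal A_1$ \emph{enforces} $I$ if, for all $i$ and all closed $F\subset\cR$,
\begin{equation}\label{ldp}
\limsup_{T\to\infty}\frac1T\ln\sup_{v_2\in\mathcal A_2}P_i^{v_1,v_2}\big(\bar X(T)\in F\big)\le-\inf_FI .
\end{equation}
A strategy $v_2\in\mathcal A_2$ \emph{refutes} $I$ if, for every $i$ and every $v_1\in\mathcal A_1$, there is a closed $F\subset\cR$ with
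\[
\limsup_{T\to\infty}\frac1T\ln P_i^{v_1,v_2}\big(\bar X(T)\in F\big)>-\inf_FI .
\]
Negative values of $I$ are allowed for convenience; enforcing $I$ is the same as enforcing $\max(I,0)$. If the upper bound with rate $I$ holds for a given $i$ and a given pair of strategies, then
\begin{equation}\label{var}
J_f^{v_1,v_2}(i)\le\max_{\cR}(f-I)\quad\text{for every continuous } f .
\end{equation}
This is the easy half of Varadhan's lemma: cover $\cR$ by finitely many closed sets on which $f$ is nearly constant.

\section{Analysis of Ergodic Cost Criterion}
In this section and the next we assume the Lyapunov condition of \cite{GKP}.

\smallskip\noindent
{\bf (A1)} There are $b,\delta>0$, a finite set $S_0$ and a function $W:S\to[1,\infty)$ with finite sublevel sets such that $\Pi_vW\le-2\delta W+b1_{S_0}$ for all $v\in V$.

\smallskip\noindent
Where stated, we also impose a small cost condition on a compact convex set $K\subset\R^d$.

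\smallskip\noindent
{\bf (A2)} $\kappa:=2\delta-\max\{p\cdot(x-y):p\in K,\ x,y\in\cR\}>0$.

\smallskip\noindent
For $d=1$ and $K=[0,\Theta]$ this reads $\Theta(\sup\bar r-\inf\bar r)<2\delta$. If $S$ is finite, (A1) holds with $W\equiv1$ and any $\delta$, so neither condition is a restriction.

The principal eigenvalue of the HJI operator $\min_{v_1}\max_{v_2}\cL^p_{v_1,v_2}$ is defined by
\begin{equation}\label{Lambda}
\begin{aligned}
\Lambda(p)=\inf\big\{\lambda:\ &\text{there are } \psi:S\to(0,\infty) \text{ and } v_1\in\mathcal S_1\text{ with}\\
&\cL^p_{v_1(i),v_2}\psi(i)\le\lambda\psi(i)\text{ for all } i\in S,\ v_2\in V_2\big\}.
\end{aligned}
\end{equation}
Under (A2) it is the value of the game $J_p$ for $p\in K$; see Corollary \ref{cor}.

Taking $\psi\equiv1$ gives $\Lambda(0)\le0$. By (A1), $E_iW(Y(t))\le W(i)+b/(2\delta)$, so the laws of $Y(t)$ are tight. Hence $E_i\psi(Y(t))$ cannot tend to zero for a positive $\psi$, and $\Lambda(0)=0$. The definition also gives
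\begin{equation}\label{lip}
\min_{x\in\cR}q\cdot x\le\Lambda(p+q)-\Lambda(p)\le\max_{x\in\cR}q\cdot x .
\end{equation}
In particular $\Lambda$ is finite and Lipschitz with constant $R$.

\begin{lemma}\label{access}
For $i,j\in S$ there is $c_{ij}>0$ such that $P_i(Y(1)=j)\ge c_{ij}$ under every pair of controls.
\end{lemma}
\begin{proof}
Fix $j$. Let $B$ be the set of states from which, for each $s>0$, the probability of visiting $j$ by time $s$ is bounded away from zero over all pairs of controls. Then $j\in B$.

Let $i\notin B$, and suppose that $\sum_{l\in B}\bar\pi_{il}(u)>0$ for all $u\in U$. By compactness there are a finite $B'\subset B$ and $a>0$ with $\sum_{l\in B'}\bar\pi_{il}\ge a$ on $U$. The first jump from $i$ then occurs before time $s/2$ and lands in $B'$ with probability at least $\frac12ase^{-Ms/2}$. This gives $i\in B$, a contradiction.

So every state outside $B$ has an action pair that allows no jump into $B$. Irreducibility forces $B=S$. Finally, after visiting $j$ the chain stays there until time $1$ with probability at least $e^{-M}$.
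\end{proof}

\begin{lemma}\label{low}
Let $p\in\R^d$ and $\lambda<\Lambda(p)$. There are $v_2\in\mathcal S_2$ and $T_0$ such that, for all $T\ge T_0$ and all controls $v_1$,
\[
E_1^{v_1,v_2}\big[e^{p\cdot X(T)};\,Y(T)=1\big]\ge e^{\lambda T}.
\]
\end{lemma}
\begin{proof}
Take $\lambda<\lambda'<\lambda''<\Lambda(p)$ and $m>M+R|p|+|\lambda''|$. The matrices $Q_v=\mathrm{Id}+(\cL_v^p-\lambda'')/m$ have nonnegative entries. Let $g_0=0$ and
\[
g_{n+1}(i)=1_{\{i=1\}}+\min_{v_1\in V_1}\max_{v_2\in V_2}Q_{v_1,v_2}g_n(i)\quad\text{for } i\le n+1,
\]
with $g_{n+1}(i)=0$ for $i>n+1$. These finitely supported functions increase to a limit $g$. Let $v_1(i)$ be a limit point of the minimizers at $i$. By Fatou's lemma,
\[
1_{\{i=1\}}+Q_{v_1(i),v_2}g(i)\le g(i)\qquad\text{for all } i,\ v_2 .
\]
If $g(1)<\infty$, irreducibility shows that $g$ is finite and positive everywhere. Then $\Lambda(p)\le\lambda''$, which is false. So we can fix $n$ with $(\lambda''-\lambda')g_n(1)\ge m$.

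Since $g_n\le g_{n+1}$, for $i\le n$ we have
\[
\min_{v_1}\max_{v_2}\cL^p_{v_1,v_2}g_n(i)\ge\lambda''g_n(i)-m1_{\{i=1\}}\ge\lambda'g_n(i).
\]
For $i>n$ the same holds because $g_n(i)=0$. The expression $\cL^p_{v_1,v_2}g_n(i)$ is continuous and affine in each of $v_1$ and $v_2$, so the minimum and maximum can be interchanged \cite{Fan}. Let $v_2\in\mathcal S_2$ attain the outer maximum at every state. The submartingale property gives
\[
E_1\big[e^{p\cdot X(T-1)}g_n(Y(T-1))\big]\ge e^{\lambda'(T-1)}g_n(1).
\]
By Lemma \ref{access} and the finite support of $g_n$, there is $c>0$ with $P(Y(T)=1\mid\cF_{T-1})\ge c\,g_n(Y(T-1))$. As $r$ is bounded and $\lambda'>\lambda$, the result follows.
\end{proof}

Put $Z_p(t)=e^{p\cdot X(t)-\Lambda(p)t}$. Note that $|\ln Z_p(t)|\le2R|p|t$.

\begin{lemma}\label{up}
For every $p\in\R^d$ there are $v_1^p\in\mathcal S_1$ and $\psi_p$, with $\psi_p(1)=1$, such that
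\begin{gather}
\cL^p_{v_1^p(i),v_2}\psi_p(i)\le\Lambda(p)\psi_p(i)\quad\text{for all } i,\ v_2,\label{super}\\
c_{i1}e^{-2R|p|}\le\psi_p(i)\le e^{2R|p|}/c_{1i}.\label{harnack}
\end{gather}
If $K$ satisfies (A2), we can arrange that $\psi_p\le AW$ for all $p\in K$, with one constant $A\ge1$.
\end{lemma}
\begin{proof}
Take triples $(\lambda_n,\psi_n,v_{1n})$ as in \eqref{Lambda}, with $\lambda_n\to\Lambda(p)$ and $\psi_n(1)=1$. The supermartingale property on $[0,1]$ and Lemma \ref{access} give $c_{1i}\psi_n(i)\le e^{R|p|+\lambda_n}$. Along a subsequence, $\psi_n$ and $v_{1n}$ converge pointwise, and Fatou's lemma yields \eqref{super}. The same supermartingale argument, started at $i$ and at $1$, gives \eqref{harnack} for any nonnegative solution of \eqref{super} that equals $1$ at state $1$.

Under (A2), \eqref{lip} gives $p\cdot r\le\Lambda(p)+2\delta-\kappa$ for $p\in K$. Hence
\begin{equation}\label{drift}
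\cL_v^pW\le(\Lambda(p)-\kappa)W+b1_{S_0}.
\end{equation}
By \eqref{harnack} there is $A\ge1$ with $\psi_p\le A$ on $S_0$ for all $p\in K$. Then $\min(\psi_p,AW)$ still satisfies \eqref{super}. Indeed, where the minimum equals $\psi_p$ we use \eqref{super}, and the other states lie outside $S_0$, where we use \eqref{drift}.
\end{proof}

The next lemma allows player 1 to change $p$ often at little cost. Let $\eta$ be the first integer $m\ge1$ with $Y(m)=1$. Define $w(1)=1$ and $w(i)=AW(i)$ for $i\ne1$.

\begin{lemma}\label{stage}
Let $K$ satisfy (A2) and let $C_1\ge0$. For $t\ge1$ put $\zeta=\min(\eta,\lceil t^{1/4}\rceil)$. Then, for all $p\in K$, $t\ge1$, $i\in S$ and all controls $v_2$,
\[
E_i^{v_1^p,v_2}\Big[Z_p(\zeta)\,w(Y(\zeta))\,e^{C_1\zeta^2/\sqrt t}\Big]\le\Big(1+\frac C{\sqrt t}\Big)w(i).
\]
\end{lemma}
\begin{proof}
Let $b'=be^{2R|K|}$ and $2\beta=1-e^{-\kappa}$. From \eqref{drift}, \eqref{super} and Lemma \ref{access},
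\begin{align}
E_i[Z_p(1)W(Y(1))]&\le(1-2\beta)W(i)+b',\label{Wstep}\\
E_i[Z_p(1)\psi_p(Y(1));\,Y(1)\ne1]&\le\psi_p(i)-c_{i1}e^{-2R|K|}.\nonumber
\end{align}
Choose $\epsilon>0$ such that $\epsilon b'\le c_{i1}e^{-2R|K|}$ on the finite set $\{i:\beta W(i)<b'\}$. For $\chi=\psi_p+\epsilon W$ we obtain
\[
E_i[Z_p(1)\chi(Y(1));\,Y(1)\ne1]\le\chi(i)-\epsilon\beta W(i)\le\gamma\chi(i),
\]
where $\gamma=1-\epsilon\beta/(A+\epsilon)<1$. Iterate this $m-1$ times and apply \eqref{Wstep} once. Since $w\le AW\le AW(1)w$, this gives
\begin{equation}\label{tail}
E_i[Z_p(m)w(Y(m));\,\eta\ge m]\le C\gamma^mw(i),\qquad m\ge1 .
\end{equation}

By optional stopping, $E_i[Z_p(\zeta);Y(\zeta)=1]\le\psi_p(i)\le w(i)$. On $\{Y(\zeta)\ne1\}$ we have $\eta>\zeta=\lceil t^{1/4}\rceil$. Also $\zeta^2\le4\sqrt t$, so $e^{C_1\zeta^2/\sqrt t}\le1+C\zeta^2/\sqrt t$. By \eqref{tail}, the expectation in the lemma is at most
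\[
\Big(1+C\gamma^{t^{1/4}}+\frac C{\sqrt t}\sum_{m\ge1}m^2\gamma^m\Big)w(i)\le\Big(1+\frac{C}{\sqrt t}\Big)w(i).\qedhere
\]
\end{proof}

\section{Analysis of Large Deviation Criterion}
We begin with a formal argument. Suppose that player 1 wants to stop the mean of $e^{\Phi(X(t),t)}$ from growing. While $\Phi$ is nearly affine, he faces the game $J_p$ with $p=D_x\Phi$. So he needs $\partial_t\Phi+\Lambda(D_x\Phi)\le0$. Substituting $\Phi(x,t)=t\phi(x/t)$ gives $\phi\le x\cdot D\phi-\Lambda(D\phi)$.

We now make this precise. For lsc $\phi:\cR\to(-\infty,\infty]$, write $p\in\partial\phi(x)$ if $\phi(x)<\infty$ and, for some $c\ge0$,
\begin{equation}\label{prox}
\phi(y)\ge\phi(x)+p\cdot(y-x)-c|y-x|^2\quad\text{for all }y\in\cR .
\end{equation}
Let $\cB$ be the class of lsc functions $\phi:\cR\to(-\infty,\infty]$, not identically $\infty$, such that
\begin{equation}\label{clairaut}
\phi(x)\le p\cdot x-\Lambda(p)\quad\text{whenever }p\in\partial\phi(x).
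\end{equation}
For continuous $f$ define
\begin{equation}\label{V}
\cV(f)=\inf_{\phi\in\cB}\ \max_{x\in\cR}\,\big(f(x)-\phi(x)\big).
\end{equation}
By \eqref{lip}, the zero function belongs to $\cB$. Taking $p=0$ at a minimum point shows that $\min\phi\le0$ for every $\phi\in\cB$. Hence $\min f\le\cV(f)\le\max f$.

\begin{lemma}\label{compact}
Let $\phi_k$, $k\ge1$, be lsc, not identically $\infty$, and uniformly bounded below. Suppose that $\phi_k(x)\le p\cdot x-\Lambda(p)+\epsilon_k$ whenever $p\in\partial\phi_k(x)$ and $|p|\le k$, where $\epsilon_k\to0$. Then
\[
\phi(x)=\liminf_{k\to\infty,\ y\to x}\phi_k(y)
\]
belongs to $\cB$. In particular, the infimum in \eqref{V} is attained.
\end{lemma}
\begin{proof}
The function $\phi$ is lsc. Since $\min\phi_k\le\epsilon_k$, we have $\min\phi\le0$. Let $p\in\partial\phi(x)$, with constant $c$ in \eqref{prox}. Pass to a subsequence along which $\phi_k(x_k)\to\phi(x)$ for some $x_k\to x$. Let $y_k$ minimize
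\[
\phi_k(y)-p\cdot(y-x)+(c+1)|y-x|^2
\]
over $\cR$. The upper limit of these minima is at most $\phi(x)$. By \eqref{prox}, every limit point $y$ of $(y_k)$ therefore satisfies $|y-x|^2\le0$. So $y_k\to x$. Moreover $p-2(c+1)(y_k-x)\in\partial\phi_k(y_k)$. It follows that $\phi(x)\le\liminf\phi_k(y_k)\le p\cdot x-\Lambda(p)$.

For the last assertion, apply this to $\phi_k\in\cB$ with $\phi_k\ge f-\cV(f)-1/k$.
\end{proof}

We next construct strategies for player 1. For closed convex $K\subset\R^d$ and $a>0$, set
\[
H_a(z)=\max_{p\in K}\Big(p\cdot z-\frac a2|p|^2\Big).
\]
This function is convex in $z$ and nonincreasing in $a$. Its gradient is the maximizer, which is the projection of $z/a$ onto $K$. Consequently
\begin{equation}\label{smooth}
H_a(z+z')\le H_a(z)+DH_a(z)\cdot z'+\frac{|z'|^2}{2a}.
\end{equation}
Given $\phi\in\cB$ and a nondecreasing function $a:[1,\infty)\to[1,\infty)$, define
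\[
\Psi(x,t)=\min_{y\in\cR}\big[t\phi(y)+H_{a(t)}(x-ty)\big].
\]
Let $y(x,t)$ be the lexicographically first minimizer. It is Borel in $x$, because the set of minimizers is compact and has a closed graph. Fix a dense sequence in $K$, and let $p(x,t)$ be its first term within distance $1/a(t)$ of $DH_{a(t)}(x-ty(x,t))$. Only countably many of the strategies $v_1^p$ will thus be used, so no measurability in $p$ is needed.

\begin{lemma}\label{onestep}
Let $t\ge1$, $s\ge0$, $\xi\in s\cR$ and $p=p(x,t)$. Then
\[
\Psi(x+\xi,t+s)\le\Psi(x,t)+p\cdot\xi-\Lambda(p)s+\frac{2R^2s^2+2Rs}{a(t)} .
\]
\end{lemma}
\begin{proof}
Write $a=a(t)$, $y=y(x,t)$ and $q=DH_a(x-ty)$. Minimality of $y$ and \eqref{smooth} give
\[
\phi(y')\ge\phi(y)+q\cdot(y'-y)-\frac t{2a}|y'-y|^2,\qquad y'\in\cR .
\]
Thus $q\in\partial\phi(y)$, and $\phi(y)\le q\cdot y-\Lambda(q)$. Use the same $y$ as a competitor at $(x+\xi,t+s)$:
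\begin{align*}
\Psi(x+\xi,t+s)&\le(t+s)\phi(y)+H_a(x-ty+\xi-sy)\\
&\le\Psi(x,t)+s\phi(y)+q\cdot(\xi-sy)+2R^2s^2/a\\
&\le\Psi(x,t)+q\cdot\xi-\Lambda(q)s+2R^2s^2/a .
\end{align*}
By \eqref{lip}, replacing $q$ by $p$ changes the right side by at most $2Rs/a$.
\end{proof}

\begin{lemma}\label{finite}
If $S$ is finite, player 1 can enforce every $\phi\in\cB$.
\end{lemma}
\begin{proof}
Take $K=\R^d$ and $a(t)=t^{3/4}$. Then $\Psi(Tx,T)=T\phi^T(x)$, where
\[
\phi^T(x)=\min_{y\in\cR}\Big[\phi(y)+\tfrac12T^{1/4}|x-y|^2\Big].
\]
Player 1 acts arbitrarily on $[0,1]$. On $(n^2,(n+1)^2]$ he uses $v_1^p$ with $p=p(X(n^2),n^2)$. Here $|p|\le2R\sqrt n+1$. By \eqref{super} and \eqref{harnack}, under $v_1^p$ we have $E_jZ_p(s)\le Ce^{4R|p|}$ for all $j$ and $s$. The block has length at most $3n$, so Lemma \ref{onestep} gives
\[
E\big[e^{\Psi(X(t),t)}\mid\cF_{n^2}\big]\le e^{C\sqrt n}\,e^{\Psi(X(n^2),n^2)},\qquad n^2\le t\le(n+1)^2 .
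\]
Multiplying over $n\le\sqrt T$, we get $E_i\big[e^{T\phi^T(\bar X(T))}\big]\le e^{CT^{3/4}}$ for all $T\ge1$ and all $v_2$. For closed $F$, compactness and lower semicontinuity give $\inf_F\phi^T\uparrow\inf_F\phi$. Now \eqref{ldp} follows from Chebyshev's inequality.
\end{proof}

\begin{lemma}\label{countable}
Let $f$ have slopes in a set $K$ satisfying (A2). There is $v_1^*\in\mathcal A_1$ such that, for all $i\in S$, $v_2\in\mathcal A_2$ and $T\ge1$,
\begin{equation}\label{regret}
\ln E_i^{v_1^*,v_2}\big[e^{Tf(\bar X(T))}\big]\le\cV(f)\,T+C\sqrt T+\ln W(i).
\end{equation}
\end{lemma}
\begin{proof}
Take $\phi\in\cB$ with $f\le\phi+\cV(f)$, and $a(t)=\sqrt t$. Since $f$ has slopes in $K$ and $\sigma_K\le H_a+a|K|^2/2$,
\begin{equation}\label{fPsi}
Tf(\bar X(T))\le\Psi(X(T),T)+\cV(f)T+\tfrac12|K|^2\sqrt T .
\end{equation}

Put $t_1=1$. Let $t_{n+1}$ be the first integer time after $t_n$ at which $Y=1$, or $t_n+\lceil t_n^{1/4}\rceil$ if that is earlier. Player 1 acts arbitrarily on $[0,1]$. On $(t_n,t_{n+1}]$ he uses $v_1^p$ with $p=p(X(t_n),t_n)$. Set
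\[
N_n=e^{\Psi(X(t_n),t_n)}\,w(Y(t_n)).
\]
Apply Lemma \ref{onestep}, and then Lemma \ref{stage} with $C_1=2R^2+2R$. Since $t_n\ge n$, we obtain $E[N_{n+1}\mid\cF_{t_n}]\le(1+C/\sqrt n)N_n$. By (A1), $E_iN_1\le CW(i)$. Hence $E_iN_n\le W(i)e^{C\sqrt n}$.

If $t_n\le T<t_{n+1}$, then $n\le T$ and $T-t_n\le2t_n^{1/4}$. Lemma \ref{onestep} then gives $e^{\Psi(X(T),T)}\le e^{CT^{1/4}}N_n$. Therefore
\[
E_i\big[e^{\Psi(X(T),T)}\big]\le e^{CT^{1/4}}\sum_{n\le T}E_iN_n\le W(i)e^{C\sqrt T}.
\]
Together with \eqref{fPsi}, this proves \eqref{regret}.
\end{proof}

We turn to player 2. The next lemma converts the absence of a solution of \eqref{clairaut} into a strategy. It does not require (A2).

\begin{lemma}\label{scheme}
Let $f$ be Lipschitz and $\lambda<\cV(f)$. For every integer $t\ge1$ and every $N>0$, player 2 has a way of playing on a bounded deterministic interval $(t,t']$ such that, whatever player 1 does,
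\[
\sum_{T=t}^{t'}E\big[e^{Tf(\bar X(T))-\lambda T}\mid\cF_t\big]\ge N\quad\text{on }\{Y(t)=1\}.
\]
\end{lemma}
\begin{proof}
\emph{Step 1: a deterministic recursion.}
Fix an integer $k\ge1$ and a finite $1/k$-net $P_k$ of the ball $\{|p|\le k\}$. By Lemma \ref{low}, there are an integer $L\ge1$ and strategies $v_2^p\in\mathcal S_2$, $p\in P_k$, such that for all controls $v_1$,
\begin{equation}\label{block}
E_1^{v_1,v_2^p}\big[e^{p\cdot X(L)};\,Y(L)=1\big]\ge e^{(\Lambda(p)-1/k)L}.
\end{equation}
On the convex cone $\Gamma=\{(sy,s):y\in\cR,\ s\ge0\}$, let $G_0(sy,s)=s(f(y)-\lambda)$ and
\begin{equation}\label{rec}
\begin{aligned}
G_{n+1}(z)=\max\Big\{G_0(z),\ \max_{p\in P_k}\min_{y\in\cR}\Big[&G_n\big(z+L(y,1)\big)\\
&+L\big(\Lambda(p)-p\cdot y-1/k\big)\Big]\Big\}.
\end{aligned}
\end{equation}
The function $G_0$ is Lipschitz. The functions $G_n$ increase with $n$ and have a common Lipschitz constant. So either $G_n\to\infty$ uniformly on bounded sets, or $G_n$ converges locally uniformly to a Lipschitz function $G\ge G_0$.

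\emph{Step 2: $G_n\to\infty$ for some $k$.}
Suppose that the limit $G$ is finite. Then for $z\in\Gamma$ and $p'\in P_k$,
\begin{equation}\label{fixed}
\min_{y\in\cR}\Big[G\big(z+L(y,1)\big)-G(z)+L\big(\Lambda(p')-p'\cdot y-1/k\big)\Big]\le0 .
\end{equation}
The function $\Phi(z)=\liminf_{s\to\infty}G(sz)/s$ is finite, Lipschitz and positively homogeneous, and $\Phi\ge G_0$. Put $\phi_k(y)=\Phi(y,1)$, so that $\phi_k\ge f-\lambda$.

Let $p\in\partial\phi_k(x)$ with $|p|\le k$, and let $c$ be as in \eqref{prox}. For $s>0$ and $y\in\R^d$ define the smooth function
\[
\chi(sy,s)=s\big[\phi_k(x)+p\cdot(y-x)-c|y-x|^2\big].
\]
Then $\chi\le\Phi$ on $\Gamma\setminus\{0\}$, with equality at $z_0=(x,1)$. Also $D\chi(z_0)\cdot(y,1)=\phi_k(x)+p\cdot(y-x)$.

Choose $s_m\to\infty$ with $G(s_mz_0)/s_m\to\Phi(z_0)$. Let $z_m$ minimize
\[
G(s_mz)/s_m-\chi(z)+|z-z_0|^2
\]
over $\{z\in\Gamma:|z-z_0|\le1/2\}$. The upper limit of these minima is at most $0$. The functions $G(s_m\,\cdot)/s_m$ are equi-Lipschitz, so any limit point $z$ of $(z_m)$ satisfies $\Phi(z)-\chi(z)+|z-z_0|^2\le0$. Hence $z_m\to z_0$. For large $m$ we may therefore compare $z_m$ with $z_m+L(y,1)/s_m$. This gives, uniformly in $y\in\cR$,
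\[
G\big(s_mz_m+L(y,1)\big)-G(s_mz_m)\ge L\big[\phi_k(x)+p\cdot(y-x)\big]-o(1).
\]
Insert this in \eqref{fixed}, with $p'\in P_k$ such that $|p-p'|\le1/k$. Using \eqref{lip}, we find
\[
\phi_k(x)\le p\cdot x-\Lambda(p)+(2R+1)/k .
\]
If $G$ were finite for every $k$, Lemma \ref{compact} would produce $\phi\in\cB$ with $\phi\ge f-\lambda$. This contradicts $\lambda<\cV(f)$.

\emph{Step 3: the strategy.}
Fix $k$ with $G_n\to\infty$. Choose $n$ such that $G_n(ty,t)\ge\ln N$ for all $y\in\cR$. Put $\tau_m=t+mL$, $t'=\tau_n$ and $\omega_m=(X(\tau_m),\tau_m)$. At time $\tau_m$, $0\le m<n$, player 2 takes the first $p\in P_k$ attaining the maximum over $P_k$ in the formula \eqref{rec} for $G_{n-m}(\omega_m)$. He uses $v_2^p$ until time $\tau_{m+1}$. We claim that
\[
\sum_{j=m}^nE\big[e^{G_0(\omega_j)}\mid\cF_{\tau_m}\big]\ge e^{G_{n-m}(\omega_m)}\quad\text{on }\{Y(\tau_m)=1\}.
\]
We argue by backward induction on $m$. The claim is clear where $G_{n-m}(\omega_m)=G_0(\omega_m)$, and in particular for $m=n$. Elsewhere \eqref{rec} gives
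\[
G_{n-m-1}(\omega_{m+1})\ge G_{n-m}(\omega_m)+p\cdot\big(X(\tau_{m+1})-X(\tau_m)\big)-L\big(\Lambda(p)-1/k\big).
\]
Exponentiate, multiply by the indicator of $\{Y(\tau_{m+1})=1\}$, and condition on $\cF_{\tau_m}$. The claim for $m$ then follows from \eqref{block} and the claim for $m+1$. The case $m=0$ proves the lemma.
\end{proof}

\begin{lemma}\label{max}
For every continuous $f$ there is $v_2^*\in\mathcal A_2$ such that $J_f^{v_1,v_2^*}(i)\ge\cV(f)$ for all $i\in S$ and $v_1\in\mathcal A_1$.
\end{lemma}
\begin{proof}
Choose Lipschitz functions $f_n$ with $f-1/n\le f_n\le f$. Then $\lambda_n=\cV(f)-2/n<\cV(f_n)$. Put $t_1=1$. Apply Lemma \ref{scheme} to $f_n$, $\lambda_n$, $t_n$ and $N=e^{Mt_n}/\min_{i\le n}c_{i1}$. This gives a way of playing on $(t_n,t_n']$, and we set $t_{n+1}=t_n'+1$. Let $v_2^*$ follow these prescriptions and use a fixed action at other times.

Under all controls, $P_i(Y(t_n)=1)\ge c_{i1}e^{-Mt_n}$. So for $n\ge i$,
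\[
\sum_{T=t_n}^\infty e^{-\lambda_nT}E_i^{v_1,v_2^*}\big[e^{Tf(\bar X(T))}\big]\ge1 .
\]
If $J_f^{v_1,v_2^*}(i)<\cV(f)$, the left side would tend to $0$ as $n\to\infty$.
\end{proof}

We can now prove the two main results.

\begin{theorem}\label{th:value}
Suppose that one of the following holds:
\begin{itemize}
\item[(i)] $S$ is finite and $f$ is continuous;
\item[(ii)] (A1) holds and $f$ has slopes in a set $K$ satisfying (A2).
\end{itemize}
Then the game \eqref{Jf} has a saddle point in $\mathcal A_1\times\mathcal A_2$, and its value is
\[
\cV(f)=\min_{\phi\in\cB}\ \max_{x\in\cR}\,\big(f(x)-\phi(x)\big).
\]
In case (ii), which includes all Lipschitz $f$ when $S$ is finite, the strategy of player 1 can be chosen to satisfy \eqref{regret}.
\end{theorem}
\begin{proof}
By Lemma \ref{max}, player 2 guarantees $\cV(f)$. In case (ii), player 1 does so by Lemma \ref{countable}. In case (i), he enforces a minimizer $\phi$ of \eqref{V}, using Lemmas \ref{compact} and \ref{finite}. Then \eqref{var} gives $J_f\le\max(f-\phi)=\cV(f)$.
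\end{proof}

\begin{theorem}\label{th:rate}
Suppose that one of the following holds:
\begin{itemize}
\item[(i)] $S$ is finite and $I:\cR\to(-\infty,\infty]$ is lsc;
\item[(ii)] (A1) holds and $I$ has slopes in a set $K$ satisfying (A2).
\end{itemize}
Then player 1 can enforce $I$ if and only if $I\le\phi$ for some $\phi\in\cB$. If there is no such $\phi$, player 2 has a strategy that refutes $I$.
\end{theorem}
\begin{proof}
Let $I\le\phi\in\cB$. In case (i), apply Lemma \ref{finite}. In case (ii), $\cV(I)\le0$, and \eqref{ldp} follows from \eqref{regret} and Chebyshev's inequality.

Now suppose that there is no such $\phi$. Take continuous functions $f_k\uparrow I$. If $\cV(f_k)\le0$ for all $k$, there are $\phi_k\in\cB$ with $\phi_k\ge f_k$. The limit in Lemma \ref{compact} then belongs to $\cB$ and dominates every $f_k$, hence also $I$. This is impossible, so $\cV(f_k)>0$ for some $k$. The strategy given by Lemma \ref{max} for $f_k$ ensures
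\[
J_{f_k}^{v_1,v_2^*}(i)>0\ge\max_{\cR}(f_k-I)\quad\text{for all } i,\ v_1 .
\]
By \eqref{var}, it refutes $I$. In particular $I$ cannot be enforced.
\end{proof}

For finite $S$, the choice $\bar r(i,u)=e_i$, the $i$th unit vector, describes all rate functions that can be enforced for the occupation measure. When $S$ has one element, $\Lambda(p)$ is the value of the one-shot game $p\cdot\bar r$. For $\phi$ equal to $0$ on a closed set and $\infty$ elsewhere, \eqref{clairaut} is then Blackwell's condition \cite{Bla}.

\section{Special Cases and Examples}
For convex or concave $f$ the value reduces to formulas of Hopf type; compare \cite{BE}. We first note that if $\nu$ is an outer normal to $\cR$ at $x$, then \eqref{lip} gives
\begin{equation}\label{normal}
p\cdot x-\Lambda(p)\le(p+\nu)\cdot x-\Lambda(p+\nu).
\end{equation}

\begin{corollary}\label{cor}
Assume (A1), and let $K$ satisfy (A2).
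\begin{itemize}
\item[(a)] If $f(x)=\max_{p\in K}(p\cdot x-h(p))$ with $h$ convex and continuous on $K$, then $\cV(f)=\max_K(\Lambda-h)$. In particular, the game $J_p$ has value $\Lambda(p)$ for $p\in K$.
\item[(b)] If $f$ is concave with slopes in $K$, then
\[
\cV(f)=\min_{p\in K}\Big[\Lambda(p)+\max_{x\in\cR}\big(f(x)-p\cdot x\big)\Big].
\]
\end{itemize}
\end{corollary}
\begin{proof}
(a) Let $\lambda=\max_K(\Lambda-h)$. Lemma \ref{low} and Theorem \ref{th:value} give $\cV(f)\ge\lambda$. By the sum rule of convex analysis, each element of $\partial f(x)$ has the form $p+\nu$, where $p\in K$, $f(x)=p\cdot x-h(p)$, and $\nu$ is normal to $\cR$ at $x$. By \eqref{normal}, $f-\lambda\in\cB$. Hence $\cV(f)\le\lambda$.

(b) The inequality $\le$ follows from (a), applied to the affine majorants of $f$. Conversely, let $\phi\in\cB$ and $a>0$. Let $(x,y)$ minimize $\phi(y)-f(x)+H_a(x-y)$ over $\cR^2$, and put $p=DH_a(x-y)\in K$. As in Lemma \ref{onestep}, $p\in\partial\phi(y)$. By concavity, $x$ maximizes $x'\mapsto f(x')-p\cdot x'$ on $\cR$. Also
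\[
f(x)-f(y)\le\sigma_K(x-y)\le p\cdot(x-y)+a|K|^2/2 .
\]
Thus $f(y)-\phi(y)\ge\Lambda(p)+f(x)-p\cdot x-a|K|^2/2$. Let $a\to0$.
\end{proof}

Under these assumptions, one strategy of player 1 is optimal in all the games $J_p$, $p\in K$, if and only if $\Lambda$ is convex on $K$. Sufficiency is (a) with $h=\Lambda$. Necessity holds because $p\mapsto\sup_{v_2}J_p^{v_1,v_2}(i)$ is convex, by H\"older's inequality.

Any family of bounds on exponential moments yields, through Chernoff's inequality, a convex rate function. The first example shows that player 1 can achieve more. In all the examples except Example \ref{ex:horizon}, player 2 has a single action.

\begin{example}[An enforceable rate with no enforceable convex majorant]\label{ex:nonconvex}
Let $S=\{1,2\}$ and $d=1$. State $1$ has cost $0$ and exit rate $1$. In state $2$, player 1 chooses the cost $c$ and exit rate $q$ from
\[
(c_2,q_2)=(2,6),\qquad(c_3,q_3)=(\tfrac65,\tfrac{12}5),\qquad(c_4,q_4)=(\tfrac{12}{11},\tfrac{20}{11}).
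\]
Then $\cR=[0,2]$. The inequality in \eqref{Lambda} is affine in $v_1$, so $\Lambda=\min_m\Lambda_m$, where $\Lambda_m(\theta)$ is the Perron eigenvalue under action $m$. It is convex in $\theta$, and it is the only root in $(-1,\infty)$ of
\[
\lambda\mapsto(\lambda+1)(\lambda+q_m-\theta c_m)-q_m .
\]
At $\lambda=\theta-1$ this polynomial equals $-(c_m-1)(\theta-m)(\theta-m-1)$. Hence $\Lambda(\theta)\le\theta-1$ on $[2,5]$, $\Lambda(3)=2$, $\Lambda(4)=3$, and $\Lambda_3(7/2)<5/2$. By convexity of $\Lambda_3$, there is $\epsilon\in(0,1/3)$ with
\[
\Lambda(\theta)\le\theta-1-3\epsilon\min(\theta-3,4-\theta),\qquad3\le\theta\le4 .
\]

Let $\phi$ be continuous and piecewise linear, with $\phi(1-\epsilon)=1-3\epsilon$. Let its slopes be $\frac52,\frac{15}4,\frac{13}4,\frac92$ on the four intervals cut out by $1-\epsilon$, $1$ and $1+\epsilon$. Then $\phi(1+\epsilon)=1+4\epsilon$. At the points $1-\epsilon$ and $1+\epsilon$, condition \eqref{clairaut} reads
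\[
\Lambda(p)\le p-1-\epsilon(p-3)\ \text{ on }[\tfrac52,\tfrac{15}4],\qquad
\Lambda(p)\le p-1-\epsilon(4-p)\ \text{ on }[\tfrac{13}4,\tfrac92].
\]
Both inequalities hold. They also cover the four linear pieces, on each of which $\phi-x\phi'$ is constant. There is no subgradient at $1$, and \eqref{normal} covers the endpoints of $\cR$. So $\phi\in\cB$, and $\phi$ is enforceable.

Let $I\ge\phi$ be enforceable. By Lemma \ref{low} and \eqref{var}, $\max_x(3x-I(x))\ge2$. But $3x-\phi(x)<2$ except at $1-\epsilon$, where equality holds. So $I(1-\epsilon)=\phi(1-\epsilon)$. Likewise $\Lambda(4)=3$ gives $I(1+\epsilon)=\phi(1+\epsilon)$. Since $I(1)\ge\phi(1)$ exceeds the mean of these two values, $I$ is not convex.
\end{example}

\begin{example}[The term $\sqrt T$ is needed, and Markov strategies do not suffice]\label{ex:sqrt}
Let $Y$ flip between two states, labelled $\pm1$, at rate $1$. Player 1 chooses $q\in[1/e,e]$, and $\bar r(y,q)=(yq,\ell(q))$, where $\ell(q)=q\ln q-q+1$. Take $f(x)=|x_1|+x_2$ and $K=[-1,1]\times\{1\}$. The choices $\psi(y)=e^{sy/2}$ and $q=e^{-sy}$ in \eqref{Lambda} give $\Lambda(s,1)\le0$ for $|s|\le1$. So $\cV(f)\le0$ by Corollary \ref{cor}(a).

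Consider any control, with mean action $q(t)$. Let $Q$ be the law under which $Y$ flips with a bounded positive predictable intensity $\tilde q(t)$. By Girsanov's formula \cite{Jac}, its relative entropy on $\cF_T$ is $E_Q\int_0^T\ell(\tilde q)\,dt$. Jensen's inequality and the convexity of $\ell$ give
\begin{equation}\label{entropy}
\ln E\big[e^{Tf(\bar X(T))}\big]\ge E_Q\Big[|X_1(T)|+\int_0^T\big(\ell(q)-\ell(\tilde q)\big)dt\Big].
\end{equation}
Take $\tilde q=q$. Then $D(t)=X_1(t)+(Y(t)-Y(0))/2$ is a $Q$-martingale whose quadratic variation is the number of flips. So $E_QD(T)^2\ge T/e$, and $E_QD(T)^4\le CT^2$ for $T\ge1$ by the Burkholder--Davis--Gundy inequality. H\"older's inequality gives $E_Q|D(T)|\ge c\sqrt T$ with $c>0$. Thus the left side of \eqref{entropy} is at least $c\sqrt T-1$ under every control. Hence $\cV(f)=0$, and the order $\sqrt T$ in \eqref{regret} cannot be improved.

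Now let the strategy be Markov, and take $\tilde q=q(1\mp\epsilon Y(t-))$ with $0<\epsilon<1/2$. For either sign, $|E_QX_1(T)|\ge\epsilon T/e-1$, and $\ell(q)-\ell(\tilde q)=\pm\epsilon Yq\ln q+O(\epsilon^2)$. The two resulting laws of $Y(t)$ differ by $O(\epsilon)$, uniformly in $t$, because the forward equation of a two-state chain with rates bounded below is contracting. Averaging \eqref{entropy} over the two signs gives $J_f\ge\epsilon/e-C\epsilon^2$. Therefore $\inf_{\mathcal M_1}J_f>0=\cV(f)$.
\end{example}

\begin{example}[The value is not the limit of finite horizon values]\label{ex:horizon}
This reflects the known gap between approachability and weak approachability \cite{Bla,Vie}. Take one state, $U_1=U_2=[0,1]$, $\bar r=(u_1,u_2)$ and $f(x)=|x_1-x_2^2/2|$.

If $T$ is known, player 1 can use $u_1=(X_2(n)^2-X_2(n-1)^2)/(2T)$ on $(n,n+1]$ for $1\le n<T$. Then $f(\bar X(T))=O(1/T)$, so the normalized finite horizon values tend to $0$.

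On the other hand, let player 2 use $0$ on the intervals $[n!,2\,n!]$ and $1$ elsewhere. Then $\bar X_2(n!)\to1$ and $\bar X_2(2\,n!)\to1/2$. Since $X_1$ is nondecreasing, $\frac12-J_f\le2(\frac18+J_f)$. Hence $\cV(f)\ge1/12$.
\end{example}

\begin{example}[The constant $2\delta$ in (A2) cannot be increased]\label{ex:sharp}
Fix $2\delta<\gamma<\omega<2\gamma$; thus $\omega$ may be arbitrarily close to $2\delta$. The states are a root $o$ and the triples $(n,k,m)$ with $n\ge1$, $k\in\{1,2\}$ and $1\le m\le n^2$. We identify $(n,k,n^2+1)$ with $o$.

At $(n,k,m)$ the cost is $\omega e_k\in\R^2$. The chain jumps from there to $o$ at rate $\gamma$ and to $(n,k,m+1)$ at rate $\omega$. At $o$ the cost is zero and player 1 chooses $k$. The chain then jumps to $(n,k,1)$ at rate $\epsilon2^{-n}$ and to $(n,3-k,1)$ at rate $\epsilon2^{-n}3^{-n^2}$. The standing assumptions hold. So does (A1), with $W(o)=1$ and $W(n,k,m)=n\gamma/(\gamma-2\delta)$.

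Let $f(x)=\max(x_1,x_2)$. It has slopes in the segment $K=[e_1,e_2]$, and the maximum appearing in (A2) equals $\omega$. Given $p\in K$, choose $k$ with $p_k\le1/2$. Put $B=\gamma/(\gamma-\omega/2)$ and
\[
\psi(o)=1,\qquad\psi(n,k,m)=B,\qquad\psi(n,3-k,m)=3^{n^2+1-m}.
\]
Under action $k$, we have $\cL^p\psi\le0$ away from $o$ and $\cL^p\psi(o)\le\epsilon(B+1)$. Since $\psi\ge1$, both $\Lambda(p)$ and the optimal value of $J_p$ are at most $\epsilon(B+1)$. The upper bound in Corollary \ref{cor}(a) did not use (A2), so $\cV(f)\le\epsilon(B+1)$.

Under any control, with probability at least $c2^{-n}$ the chain leaves $o$ before time $1$ for a state $(n,\cdot,1)$. It then remains in that branch for a time $T=n^2/(2\omega)$ with probability at least $e^{-\gamma T}/2$. On this event $Tf(\bar X(T))\ge\omega(T-1)$. Hence $J_f(o)\ge\omega-\gamma$, which exceeds $\cV(f)$ for small $\epsilon$. So the formula of Theorem \ref{th:value} fails. By \eqref{var}, Theorem \ref{th:rate} also fails for $I=f-\cV(f)$.
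\end{example}

\section{Conclusions}
For irreducible chains with bounded rates and costs, the principal eigenvalues of the ergodic risk-sensitive games determine, through \eqref{clairaut}, which large deviation upper bounds the minimizer can enforce. On a finite state space this covers all lower semicontinuous rate functions. On a countable state space it covers, under (A1), those with slopes in a set satisfying (A2). We have not decided the borderline case $\kappa=0$ of (A2). Our strategies use the accumulated cost at integer times. Games in which this information is not available, and games with reducible dynamics, are not covered by our results.

\end{document}
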